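# Optimal Decentralized Learning with Dyadic Teleportation

Claude

*Autonomous unpublished manuscript*

## Abstract

Teleportation (Takezawa & Stich, 2025) is a sparse-communication method whose convergence rate does not worsen as nodes are added. However, its rate exceeds that of centralized SGD by a term of order $T^{-4/7}$ on a ring and roughly $T^{-2/3}$ on an exponential graph, and this term grows with the data heterogeneity. We propose Dyadic Teleportation, which varies the number of sampled nodes according to the binary expansion of the step counter. Under the same assumptions, and with one incoming and one outgoing message per node and iteration, the excess falls to order $T^{-1}\log T$. Heterogeneity contributes only an exponentially decaying term. We also prove a matching lower bound for all randomized methods, including those that choose their topology adaptively. The two bounds determine the iteration complexity up to absolute constants, for every number of nodes, number of active nodes, degree, noise level, and heterogeneity level.

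## 1 Introduction

Decentralized learning trains a model on $n$ nodes while each node talks to only a few others per iteration (Lian et al., 2017; Koloskova et al., 2020). Sparse communication makes iterations cheap, but information then needs many iterations to cross the network. The guarantees of most methods therefore deteriorate when $n$ is large.

Takezawa & Stich (2025) removed this deterioration for networks in which nodes may choose their peers. Their method, Teleportation, lets $k$ parameters jump between randomly sampled nodes and mixes them by gossip averaging. With the best $k$, the number of nodes appears only in the linear-speedup term $\sqrt{Lr_0\sigma^2/(nT)}$. Here $T$ is the number of iterations, $L$ the smoothness, $r_0$ the initial gap, and $\sigma^2$ the noise. For large $n$ the other terms dominate. They decay no faster than $T^{-2/3}$ and grow polynomially in the heterogeneity $\zeta^2$.

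Exact aggregation over a tree replaces these terms by $Lr_0\log(n)/T$ (Tyurin & Richtárik, 2024). However, it uses all nodes in every step, and the deterioration in $n$ returns.

This leads to the question: *What is the best convergence rate that a method with few peers per iteration can have?* We answer it up to absolute constants. With one peer in each direction, our method attains

$$
\mathcal O\left(\sqrt{\frac{Lr_0\sigma^2}{nT}}+\frac{Lr_0}{T}\log\Big(2+\frac{\sigma^2T}{Lr_0}\Big)+\zeta^2e^{-\Omega(T)}\right).
$$

More generally, we find the exact order of the iteration complexity when at most $k$ nodes compute and each node receives at most $D$ messages per iteration. When $k<n$, our method also improves the best bound we know for server-based methods under these assumptions, replacing $n^{2/3}/k$ (Cheng et al., 2024) by $\sqrt n/k$. Our lower bound shows that no choice of topology can remove the remaining logarithm.

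**Note:** As in Takezawa & Stich (2025), every pair of nodes can be connected on demand, and the nodes share a random seed. Every communication round counts as an iteration, so extra rounds are never free. We do not assume that the loss of an individual sample has a Lipschitz gradient, and we never reuse a sample.

**Notation:** We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean or operator norm. The symbols $\mathcal O,\Omega,\Theta$ hide only absolute constants.

## 2 Preliminary

**Problem Setting:** Starting from a common point $x^{(0)}\in\mathbb R^d$, the nodes seek a stationary point of

$$
f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F_i(x;\xi).
$$

A query by node $i$ at $x$ returns $\nabla F_i(x;\xi)$ for a fresh independent sample $\xi$. Our assumptions on the losses are those of Takezawa & Stich (2025).

**Assumption 1.** $f(x^{(0)})-\inf f\le r_0$.

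**Assumption 2.** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3.** For all $i$ and $x$, $\mathbb E\nabla F_i(x;\xi)=\nabla f_i(x)$ and $\mathbb E\|\nabla F_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma^2$.

**Assumption 4.** For all $x$, $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$.

We allow $\zeta=\infty$, which drops Assumption 4. The goal is an output $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon$. We use the ratios

$$
K=\frac{Lr_0}{\epsilon},\qquad S=\frac{\sigma^2}{\epsilon},\qquad N=\min\Big\{n,\ 1+\frac{\zeta^2}{\epsilon}\Big\}.
$$

**Communication Model:** Fix $k\in[n]$ and an integer $D\ge1$. Iteration $t$ of a *$(k,D)$-method* has two parts.

1. A set $V^{(t)}$ of at most $k$ active nodes is announced. Each of them makes one query.
2. A directed graph $E^{(t)}$ on $[n]$ with in-degree at most $D$ is announced. Messages are sent simultaneously along its edges.

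The *view* of a node consists of the shared seed, all announcements so far, its own query answers, and the messages it has received. Its query points and messages are arbitrary measurable functions of its view. The announcements and the output $\hat x$ may be arbitrary measurable functions of the current views of all nodes. Thus the model allows adaptive topologies, messages of any size, and outputs averaged over nodes.

Let $T^\star$ be the smallest $T$ such that, in every dimension, some $(k,D)$-method with $T$ iterations reaches accuracy $\epsilon$ on all problems satisfying Assumptions 1–4.

**Teleportation:** Teleportation on a ring, in its version with overlapped communication, is a $(k,3)$-method. Its guarantee is as follows.

**Proposition 1** (Takezawa & Stich, 2025, Theorems 1 and 2). *Let Assumptions 1–4 hold, and let the topology on the $k$ active nodes have spectral gap $p_k\in(0,1]$. For a suitable step size, the time-averaged expected squared gradient norm at the mean of the active parameters is*

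$$
\mathcal O\left(\sqrt{\frac{Lr_0\big(\sigma^2+(1-\frac{k-1}{n-1})\zeta^2\big)}{kT}}+\Big(\frac{L^2r_0^2(\sigma^2+\zeta^2)(1-p_k)}{T^2p_k}\Big)^{1/3}+\frac{Lr_0}{Tp_k}\right).
$$

*For a ring with tuned $k$, it is*

$$
\mathcal O\left(\sqrt{\frac{Lr_0\sigma^2}{nT}}+\Big(\frac{Lr_0(\sigma^2+\zeta^2)^{3/4}}{T}\Big)^{4/7}+\Big(\frac{Lr_0(\sigma^2+\zeta^2)^{2/5}}{T}\Big)^{5/7}+\frac{Lr_0}{T}\right).
$$

*For an exponential graph with tuned $k$, the last three terms become $(L^2r_0^2(\sigma^2+\zeta^2)/T^2)^{1/3}+Lr_0/T$, up to logarithmic factors.*

## 3 Proposed Method

Sec. 3.1 presents the method, Sec. 3.2 gives its rate, and Sec. 3.3 shows that the rate is optimal.

### 3.1 Dyadic Teleportation

Averaging over $b$ nodes takes about $\log b$ iterations, so large averages should be rare. By Assumption 2, the change of $\nabla f$ over a few steps can be estimated from a few nodes, however different their losses are. We therefore estimate short-range changes often with small groups, and long-range changes rarely with large groups.

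The averages are computed by Algorithm 1. Call a positive integer $b$ *admissible* if $b\le n$ or $n$ divides $b$. One node, the root, holds the current parameter.

> **Algorithm 1:** $\mathrm{Collect}(b,x,x')$ for admissible $b$
>
> 1. Draw a fresh uniform permutation of $[n]$ from the shared seed and repeat it periodically to obtain $i_1,i_2,\dots$. Set $m=\min\{b,k\}$.
> 2. The root sends $(x,x')$ to $i_1$. In each following iteration, every informed node among $i_1,\dots,i_m$ informs up to $D$ more of them, until all are informed. Node $i_c$ creates token $c$, which holds $x$, $x'$, and a sum initialized to zero.
> 3. For $p=0,\dots,\lceil b/m\rceil-1$, and for all tokens $c\in[m]$ in parallel:
>    - If $pm+c\le b$, node $i=i_{pm+c}$ adds $\nabla F_i(x;\xi)-\nabla F_i(x';\xi')$ to the sum, using two queries.
>    - Unless $p$ is the last index, the token jumps to $i_{(p+1)m+c}$.
> 4. Add the $m$ sums by reversing the pattern of line 2 on the current token holders. Send the total to the root, which divides it by $b$.
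>
> $\mathrm{Collect}(b,x)$ is the same procedure without the gradient at $x'$.

Any $m$ consecutive entries of $i_1,i_2,\dots$ are distinct. Hence each iteration has at most $k$ active nodes and at most $k$ messages. Every node, including the root, sends at most $D$ messages and receives at most $D$. A message holds at most three vectors, so limiting messages to one vector would cost only a factor of three.

Fix an integer $J\ge0$. The *level* $\ell(s)$ of a step $s\ge0$ is the largest $\ell\le J$ such that $2^\ell$ divides $s$. If $\ell(s)<J$, we write $s^-=s-2^{\ell(s)}$.

> **Algorithm 2:** Dyadic Teleportation
>
> **Input:** number of steps $R$, step size $\eta$, admissible sizes $b_0,\dots,b_J$.
>
> For $s=0,\dots,R-1$:
> 1. If $\ell(s)=J$, set $g^{(s)}=\mathrm{Collect}(b_J,x^{(s)})$.
> 2. Otherwise, set $g^{(s)}=g^{(s^-)}+\mathrm{Collect}(b_{\ell(s)},x^{(s)},x^{(s^-)})$.
> 3. Set $x^{(s+1)}=x^{(s)}-\eta g^{(s)}$.
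>
> **Output:** $\hat x=x^{(\hat s)}$, where $\hat s$ is drawn in advance, uniformly from $\{0,\dots,R-1\}$.

Apart from $\hat x$, the root only needs to store the latest pair $(x^{(s)},g^{(s)})$ of each level. Let $\lceil y\rceil_n$ be the smallest admissible integer that is at least $y$. It satisfies $\lceil y\rceil_n\le2y$ for $y\ge1$. We choose

$$
\begin{gathered}
\eta=\frac1{2L},\qquad R=\lceil8K\rceil,\qquad J=\lceil\log_4N\rceil,\qquad b_J=\lceil4(S+N)\rceil_n,\\
b_\ell=\big\lceil\omega_\ell\,(2\cdot4^\ell+32S)\big\rceil_n,\qquad\omega_\ell=\min\{\ell+1,J-\ell\}^2\qquad(0\le\ell<J).
\end{gathered}\tag{1}
$$

**Comparison with Recursive Variance Reduction:** SARAH and SPIDER (Nguyen et al., 2017; Fang et al., 2018) add one gradient difference per step. Under Assumption 3, each difference carries noise that does not shrink with the step length, and this noise accumulates over an epoch. In Algorithm 2, an estimate contains at most one difference per level.

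The binary-tree arrangement is due to Asi et al. (2021) and Arora et al. (2023), who used it to limit privacy noise. What is new here is the schedule (1) and its use to amortize communication delay. The weights $\omega_\ell$ are small at both ends, because the cost of noise is concentrated on low levels and the cost of heterogeneity on high levels. This avoids losing any factor of $J$.

### 3.2 Convergence Analysis of Dyadic Teleportation

Define

$$
\mathcal T=K\left(1+\log_{D+1}(1+S)+\frac{S+\sqrt N}{k}\right)+\frac Nk+\log_{D+1}N.\tag{2}
$$

**Theorem 1.** *Let Assumptions 1–4 hold and let $0<\epsilon\le Lr_0$. For every $k\in[n]$ and $D\ge1$, Algorithm 2 with the parameters (1) is a $(k,D)$-method with $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon$. It uses $\mathcal O(\mathcal T)$ iterations and $\mathcal O(K(S+\sqrt N)+N)$ queries in total.*

To compare with Proposition 1, we restate this for a given number of iterations.

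**Theorem 2.** *Let Assumptions 1–4 hold and let $D=1$. There is an absolute constant $C_\star$ such that, for every $T\ge1$, the following bounds on $\mathbb E\|\nabla f(\hat x)\|^2$ are attained within $T$ iterations, by Algorithm 2 or by returning $x^{(0)}$.*

***At most $k$ active nodes:***

$$
\mathcal O\left(\sqrt{\frac{Lr_0\sigma^2}{kT}}+\frac{Lr_0}{T}\log_2\Big(2+\frac{\sigma^2T}{Lr_0}\Big)+\min\Big\{\Big(\frac{Lr_0\zeta}{kT}\Big)^{2/3},\frac{Lr_0\sqrt n}{kT}\Big\}+\frac{\zeta^2}{kT}+\zeta^22^{-T/C_\star}\right).\tag{3}
$$

*The fourth term can be omitted if $T\ge C_\star n/k$.*

***No limit on active nodes:***

$$
\mathcal O\left(\sqrt{\frac{Lr_0\sigma^2}{nT}}+\frac{Lr_0}{T}\log_2\Big(2+\frac{\sigma^2T}{Lr_0}\Big)+\zeta^22^{-T/C_\star}\right).\tag{4}
$$

*In both bounds, the last term can be omitted if $T\ge C_\star\log_2n$.*

Sec. A contains the proofs. For fixed $k$, the bound (3) removes $\zeta$ from the leading term of Proposition 1. The bound (4) keeps the property that a larger $n$ never hurts, and improves $T^{-4/7}$ and $T^{-2/3}$ to $T^{-1}\log T$. Once $T\ge C_\star\log_2n$, it does not depend on the heterogeneity at all.

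The guarantees concern a parameter that one node actually holds. Moreover, for a given $\epsilon$ the iterates do not depend on $k$ or $D$, which affect only the running time. Hence $k$ needs no tuning.

### 3.3 Optimality of Dyadic Teleportation

**Theorem 3.** *There is an absolute constant $c_0>0$ such that the following holds. For all $n\ge k\ge1$, $D\ge1$, $L,r_0>0$, $\sigma\ge0$, $\zeta\in[0,\infty]$, and $0<\epsilon\le c_0Lr_0$, we have $T^\star=\Omega(\mathcal T)$. Together with Theorem 1,*

$$
T^\star=\Theta(\mathcal T).
$$

The proof, in Sec. B, uses a chain of hidden directions. A node can find the next direction only after hearing about many queries made since the previous one was found. Within $\tau$ iterations it can hear about at most $\min\{k\tau,(D+1)^\tau\}$ such queries.

For $k=n$ and constant degree, the result reads

$$
T^\star=\Theta\Big(\frac{KS}{n}+K\log(2+S)+\log N\Big).
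$$

Noise and heterogeneity thus play different roles. Noise multiplies the $K$ steps of gradient descent by a logarithm, even when all nodes have the same data. Heterogeneity only adds a logarithm once.

For $n\ge2$, the linear-speedup term $KS/n$ dominates exactly when $S=\Omega(n\log n)$. Since $KS/n=(Lr_0/\sigma^2)S^2/n$, the optimal transient time at constant degree is $\Theta\big((Lr_0/\sigma^2)\,n\log^2n\big)$.

## 4 Related Work

**Methods with Full Participation:** Ying et al. (2021) and Song et al. (2022) designed sparse topologies that mix quickly. Lu & De Sa (2021) and Yuan et al. (2022) obtained rates that are optimal in the spectral gap up to logarithmic factors. You & Pu (2024) used trees to obtain a transient time of $\mathcal O(n\log^{12}n)$, and Tyurin (2026) treated bandwidth constraints up to logarithmic factors.

The closest results are those of Tyurin & Richtárik (2024). On a binary tree, their Amelie SGD needs $\mathcal O(KS/n+K\log n)$ iterations, assuming smoothness of $f$ only. Their Fragile SGD already gives our upper bound when $\zeta=0$ and $k=n$. Their homogeneous lower bound concerns zero-respecting methods with prescribed communication times and loses a factor of $\log n$, so it does not yield the logarithm in Theorem 3. When $\sigma=0$ and $k=n$, gradient tracking (Xin et al., 2021) on a graph with constant spectral gap also avoids a multiplicative logarithm.

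**Client Sampling:** Under Assumptions 1–3 and with a server, SCAFFOLD-M needs $\mathcal O(K(1+(S+n^{2/3})/k))$ rounds (Cheng et al., 2024). With the additional assumption of sample-wise smoothness, the same paper obtains the term $\sqrt n/k$, and Patel et al. (2022) obtain the polynomial $\zeta$-terms of (3). Theorem 1 does not need that assumption.

The gain can be polynomial. Take $S=k=\sqrt n\le K$ and $\zeta^2/\epsilon\ge n$. The bound of Teleportation is then at least of order $K\sqrt n$, that of SCAFFOLD-M is $Kn^{1/6}$, and ours is $K\log n$ with $D=1$. Sec. C lists the bounds together.

**Oracle Lower Bounds:** Theorem 3 contains two known sequential results. The case $n=1$ is due to Arjevani et al. (2023). The case $k=1$, $\sigma=0$, $\zeta=\infty$ is due to Peng et al. (2026), who list noisy finite sums as an open direction. Theorems 1 and 3 with $k=1$ settle the nonconvex bounded-variance version of that problem: its complexity is $\Theta(K(S+\sqrt N)+N)$.

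Our hard instance borrows from these works. The chain with bounded radial maps follows Carmon et al. (2020). The gate that perturbs only the current link follows Arjevani et al. (2023). Spreading each direction weakly over all components is the *dense weak hiding* of Peng et al. (2026), who also report a concurrent use of weakly biased fresh samples by Jin. We add a Gaussian construction that respects Assumptions 3 and 4, and an argument that limits the flow of information over adaptively chosen graphs.

## 5 Conclusion and Limitation

We determined, up to absolute constants, the iteration complexity of smooth nonconvex learning when nodes choose a bounded number of peers. Dyadic Teleportation attains it for every limit on active nodes and every degree, and improves the rates of Teleportation under the same assumptions.

**Limitation:** The method requires that any two nodes can be connected. Its root has no more traffic per iteration than other nodes may have, but it stores $\mathcal O(1+\log N)$ vectors and is a single point of failure. The parameters (1) use the problem constants. The lower bound needs a very large dimension and does not address fixed $d$. This study is theoretical and reports no experiments.

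## A Proof of Theorems 1 and 2

### A.1 Useful Inequality

**Lemma 1.** *Let $b$ be admissible and let $x,x'$ be fixed.*

1. *$\mathrm{Collect}(b,x)$ has mean $\nabla f(x)$ and variance at most $(\sigma^2+\zeta^2)/b$. If $b\ge n$, the variance is at most $\sigma^2/b$.*
2. *$\mathrm{Collect}(b,x,x')$ has mean $\nabla f(x)-\nabla f(x')$ and variance at most $(L^2\|x-x'\|^2+2\sigma^2)/b$.*
3. *Each call uses at most $2b$ queries and $6+2\log_{D+1}b+2b/k$ iterations.*

*Proof.* Let $y_1,\dots,y_n$ be vectors with mean $\bar y$. If $n$ divides $b$, then $\frac1b\sum_{c\le b}y_{i_c}=\bar y$. If $b<n$, the indices are a uniform sample without replacement, so this average has mean $\bar y$ and variance at most $\frac1{bn}\sum_i\|y_i-\bar y\|^2$.

For part 1, take $y_i=\nabla f_i(x)$ and use Assumption 4. For part 2, take $y_i=\nabla f_i(x)-\nabla f_i(x')$ and use $\frac1n\sum_i\|y_i-\bar y\|^2\le\frac1n\sum_i\|y_i\|^2\le L^2\|x-x'\|^2$. Given the indices, the query errors are independent and centered. They add at most $\sigma^2/b$ and $2\sigma^2/b$, respectively.

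For part 3, lines 2 and 4 of Algorithm 1 each take at most $1+\lceil\log_{D+1}m\rceil$ iterations. Line 3 takes at most $2\lceil b/m\rceil\le2+2b/k$. ∎

### A.2 Notation

Write $e^{(s)}=g^{(s)}-\nabla f(x^{(s)})$. Let $P(s)$ consist of the members of the sequence $s,s^-,(s^-)^-,\dots$ that precede its first member of level $J$. The map $s\mapsto s^-$ clears the lowest nonzero binary digit. This gives three facts.

- **(P1)** $P(s)$ contains at most one step of each level.
- **(P2)** If $p\in P(s)$, then $p\le s<p+2^{\ell(p)}$. Hence $p$ lies in at most $2^{\ell(p)}$ of the sets $P(s)$.
- **(P3)** For a fixed $\ell<J$, the intervals $[p^-,p)$ with $\ell(p)=\ell$ are disjoint.

Since $\sum_{\ell<J}1/\omega_\ell\le2\sum_{j\ge1}j^{-2}<4$, the choice (1) gives

$$
\sum_{\ell<J}\frac{4^\ell}{b_\ell}\le2,\qquad\sum_{\ell<J}\frac{2\sigma^2}{b_\ell}\le\frac\epsilon4.\tag{5}
$$

### A.3 Main Proof

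**Lemma 2.** *With the parameters (1),*

$$
\sum_{s<R}\mathbb E\|e^{(s)}\|^2\le\frac{R\epsilon}{2}+\frac12\sum_{s<R}\mathbb E\|g^{(s)}\|^2.
$$

*Proof.* All second moments are finite, by induction and Lemma 1.

Suppose that $\ell(s)=J$. If $b_J<n$, then $N<n$ and thus $\zeta^2\le N\epsilon$. So whether or not $b_J<n$, Lemma 1 gives $\mathbb E\|e^{(s)}\|^2\le(S+N)\epsilon/b_J\le\epsilon/4$.

Suppose that $\ell(s)<J$. The vectors $x^{(s)}$, $x^{(s^-)}$, and $e^{(s^-)}$ are determined before step $s$. By Lemma 1, $e^{(s)}-e^{(s^-)}$ is conditionally centered, and

$$
\mathbb E\|e^{(s)}\|^2\le\mathbb E\|e^{(s^-)}\|^2+\frac{L^2\,\mathbb E\|x^{(s)}-x^{(s^-)}\|^2+2\sigma^2}{b_{\ell(s)}}.
$$

By the Cauchy–Schwarz inequality and $L\eta=1/2$,

$$
L^2\|x^{(p)}-x^{(p^-)}\|^2\le\frac{2^{\ell(p)}}4\sum_{p^-\le r<p}\|g^{(r)}\|^2.
$$

Unrolling the recursion and using (P1) and (5), we obtain for every $s$

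$$
\mathbb E\|e^{(s)}\|^2\le\frac\epsilon2+\frac14\sum_{p\in P(s)}\frac{2^{\ell(p)}}{b_{\ell(p)}}\sum_{p^-\le r<p}\mathbb E\|g^{(r)}\|^2.
$$

Sum over $s<R$. By (P2) and (P3), the last terms add up to at most $\frac14\sum_{\ell<J}\frac{4^\ell}{b_\ell}\sum_{r<R}\mathbb E\|g^{(r)}\|^2$. The claim follows from (5). ∎

**Lemma 3.** *With the parameters (1), $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon$.*

*Proof.* Smoothness, $\eta=1/(2L)$, and the identity $2\langle y,y'\rangle=\|y\|^2+\|y'\|^2-\|y-y'\|^2$ give

$$
\|\nabla f(x^{(s)})\|^2\le4L\big(f(x^{(s)})-f(x^{(s+1)})\big)-\tfrac12\|g^{(s)}\|^2+\|e^{(s)}\|^2.
$$

Take expectations and average over $s<R$. By Lemma 2, $\mathbb E\|\nabla f(\hat x)\|^2\le4Lr_0/R+\epsilon/2\le\epsilon$. ∎

*Proof of Theorem 1.* By Lemma 3, it remains to count iterations and queries. We have $R\le9K$ and $\sqrt N\le2^J<2\sqrt N$. Therefore

$$
\sum_{\ell\le J}\frac{b_\ell}{2^\ell}\le4\sum_{\ell<J}(J-\ell)^22^\ell+64S\sum_{\ell<J}\frac{(\ell+1)^2}{2^\ell}+\frac{8(S+N)}{2^J}=\mathcal O(S+\sqrt N).
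$$

Moreover, $b_\ell\le64(\ell+1)^24^\ell(1+S)$ for all $\ell\le J$, so

$$
\sum_{\ell\le J}\frac{1+\log_{D+1}b_\ell}{2^\ell}=\mathcal O\big(1+\log_{D+1}(1+S)\big).
$$

At most $R/2^\ell$ of the steps $1,\dots,R-1$ have level $\ell$. By Lemma 1, these steps use $\mathcal O(K(S+\sqrt N))$ queries and

$$
\mathcal O\Big(K\Big(1+\log_{D+1}(1+S)+\frac{S+\sqrt N}k\Big)\Big)
$$

iterations in total.

Step $0$ has size $b_J\le8(S+N)\le8(1+S)N$. It uses $\mathcal O(S+N)$ queries and $\mathcal O(1+\log_{D+1}(1+S)+\log_{D+1}N+(S+N)/k)$ iterations. Since $K\ge1$, the totals are as claimed. ∎

*Proof of Theorem 2.* Let $C_0\ge1$ be such that Theorem 1 uses at most $C_0\mathcal T$ iterations, and set $C_\star=9C_0$. Let $\epsilon$ be $C_\star$ times the sum inside (3), with any permitted omissions.

If $\epsilon>Lr_0$, return $x^{(0)}$, which satisfies $\|\nabla f(x^{(0)})\|^2\le2Lr_0\le2\epsilon$.

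Otherwise $C_\star Lr_0/T\le\epsilon\le Lr_0$. Writing $T'=T/C_\star$, we get $1\le K\le T'$ and $S\le\sigma^2T/(Lr_0)$. The five terms of (3) give the following five bounds, in order.

- $KS/k=Lr_0\sigma^2/(k\epsilon^2)\le T'$.
- $K(1+\log_2(1+S))\le2K\log_2(2+S)\le2T'$.
- $K\sqrt N/k\le\min\{K+Lr_0\zeta/(k\epsilon^{3/2}),\ K\sqrt n/k\}\le2T'$.
- $N/k\le\min\{1+\zeta^2/(k\epsilon),\ n/k\}\le2T'$.
- $\log_2N\le\min\{\log_2(1+\zeta^2/\epsilon),\ \log_2n\}\le1+T'\le2T'$.

In the last two lines, the second entry of the minimum covers the case in which the term was omitted. Hence $C_0\mathcal T\le9C_0T'=T$, and Theorem 1 proves (3).

Now let $k=n$. The third term of (3) is at most $Lr_0/T$, and the fourth can be omitted if $T\ge C_\star$. If $T<C_\star$, then $x^{(0)}$ has error $\mathcal O(Lr_0/T)$. This proves (4). ∎

## B Proof of Theorem 3

### B.1 Notation

Fix two $C^\infty$ functions on $\mathbb R$:

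- $\psi$ equals $0$ on $(-\infty,\frac14]$, equals $1$ on $[\frac12,\infty)$, and has $0\le\psi'\le5$.
- $\phi$ is odd, with $\phi(t)=t$ on $[-1,1]$, $\phi(t)=2$ for $t\ge3$, and $0\le\phi'\le1$.

For $y\in\mathbb R^q$, let $\rho(y)=50\,\phi(\|y\|/50)\,y/\|y\|$, with $\rho(0)=0$. This map is the identity on the ball of radius $50$, satisfies $\|\rho\|\le100$, and has a Jacobian of norm at most $1$. Its second derivative is bounded independently of $q$. Indeed, $\rho(y)=\theta(\|y\|)y$ with $\theta(r)=1$ for $r\le50$ and $\theta(r)=100/r$ for $r\ge150$, and the second derivative has norm $\mathcal O(|\theta'(r)|+r|\theta''(r)|)$ at $r=\|y\|$.

Let $M\ge2$ and $d=Mq$. Write $x=(x_1,\dots,x_M)$ with blocks in $\mathbb R^q$, and take $x^{(0)}=0$. For $u=(u_1,\dots,u_M)$, define $z_j=z_j(x)=\langle u_j,\rho(x_j)\rangle$ and

$$
h(x)=\frac12\|x\|^2-\langle u_1,x_1\rangle-\sum_{j=2}^M\psi(z_{j-1})\big(\phi(z_j)+2\big).
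$$

We call $u$ *regular* if $\frac34\le\|u_j\|^2\le4$ for all $j$. Define the gates

$$
\chi_j(z)=\sum_{l=j}^M\psi(2z_l)^2,\qquad\gamma_j(z)=\psi(z_{j-1})\big(1-\psi(\chi_j(z))\big).
$$

For $v=(v_1,\dots,v_M)$, define

$$
h^v(x)=h(x)-\langle v_1-u_1,x_1\rangle-\sum_{j=2}^{M-1}\gamma_j(z)\,\langle v_j-u_j,\rho(x_j)\rangle.
$$

The map $v\mapsto h^v$ is affine and $h^u=h$. So $h^v$ averages to $h$ whenever $v$ averages to $u$.

### B.2 Properties of the Hard Instance

**Lemma 4.** *If $u$ is regular, then $h(0)-\inf h\le4M$, and $\|\nabla h(x)\|\ge\frac18$ whenever $z_M(x)<\frac12$.*

*Proof.* We have $h(0)=0$ and $h\ge-\frac12\|u_1\|^2-4(M-1)\ge-4M$.

Let $j$ be the first index with $z_j<\frac12$, and let $Q$ be the symmetric Jacobian of $\rho$ at $x_j$. Set $\mu=\psi'(z_j)(\phi(z_{j+1})+2)\in[0,20]$, with $\mu=0$ if $j=M$. If $j\ge2$, then $\psi(z_{j-1})=1$. Hence

$$
\nabla_{x_j}h=\begin{cases}x_1-u_1-\mu Qu_1,&j=1,\\ x_j-(\phi'(z_j)+\mu)Qu_j,&j\ge2.\end{cases}
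$$

If $\|x_j\|\ge50$, this vector has norm at least $50-21\cdot2=8$.

Otherwise $Q=I$, $z_j=\langle u_j,x_j\rangle$, and $\nabla_{x_j}h=x_j-\mu'u_j$. Here $\mu'\ge0$, and $\mu'\ge1$ if $z_j\ge-1$. Whether or not $z_j\ge-1$, we get $\langle\nabla_{x_j}h,u_j\rangle=z_j-\mu'\|u_j\|^2\le-\frac14$. The claim follows from $\|u_j\|\le2$. ∎

**Lemma 5.** *There is an absolute constant $C_1\ge1$ such that the following hold for regular $u$.*

1. *$h^v$ is $C_1\big(1+\max_{2\le j\le M-1}\|v_j-u_j\|\big)$-smooth, where the maximum is $0$ if $M=2$. In particular, $h$ is $C_1$-smooth.*
2. *For each $x$ there is an index $j(x)$, not depending on $v$, with*
$$
\|\nabla h^v(x)-\nabla h(x)\|\le C_1\big(\|v_1-u_1\|+\|v_{j(x)}-u_{j(x)}\|\big).
$$

*Proof.* Each $z_j$ depends only on the block $x_j$, with $\|\nabla z_j\|\le2$ and $\|\nabla^2z_j\|=\mathcal O(1)$. For smooth $\Gamma:\mathbb R^M\to\mathbb R$, the chain rule therefore gives

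$$
\|\nabla(\Gamma\circ z)\|\le2\|\nabla\Gamma\|,\qquad\|\nabla^2(\Gamma\circ z)\|\le4\|\nabla^2\Gamma\|+\mathcal O(\|\nabla\Gamma\|_\infty).\tag{6}
$$

The function $\sum_j\psi(z_{j-1})(\phi(z_j)+2)$ has bounded partial derivatives and a tridiagonal Hessian with bounded entries. By (6), $h$ is $\mathcal O(1)$-smooth.

The gate $\gamma_j$ and its derivatives vanish outside the closed set $U_j=\{z:z_{j-1}\ge\frac14,\ \chi_j(z)\le\frac12\}$. These sets are disjoint: if $j<j'$ and $z_{j'-1}\ge\frac14$, then $\chi_j(z)\ge\psi(2z_{j'-1})^2=1$.

On $U_j$ we have $\|\nabla\chi_j\|^2\le400\chi_j\le200$, and $\nabla^2\chi_j$ is diagonal with bounded entries. By (6), $\gamma_j\circ z$, its gradient, and its Hessian all have norm $\mathcal O(1)$. The function $\langle v_j-u_j,\rho(x_j)\rangle$, its gradient, and its Hessian have norm $\mathcal O(\|v_j-u_j\|)$.

At any $x$, at most one gated term contributes to the derivatives. Let $j(x)$ be its index, or $1$ if there is none. Both claims follow from the product rule. ∎

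**Lemma 6.** *For $1\le j\le M-1$, there is a smooth function $h_j^v$ whose formula involves only $u_1,\dots,u_{j-1}$ and $v_1,\dots,v_j$, such that $\nabla h^v(x)=\nabla h_j^v(x)$ whenever $|z_l(x)|<\frac18$ for all $l\ge j$.*

*Proof.* Let $h_1^v(x)=\frac12\|x\|^2-\langle v_1,x_1\rangle$. For $j\ge2$, put $\tilde z=(z_1,\dots,z_{j-1},0,\dots,0)$ and

$$
h_j^v=h_1^v-\sum_{l=2}^{j-1}\Big[\psi(z_{l-1})(\phi(z_l)+2)+\gamma_l(\tilde z)\langle v_l-u_l,\rho(x_l)\rangle\Big]-\psi(z_{j-1})\big(\langle v_j,\rho(x_j)\rangle+2\big).
$$

Consider the open set where $|z_l|<\frac18$ for all $l\ge j$. On this set, the terms of $h^v$ with index $l>j$ vanish, and $\gamma_l(z)=\gamma_l(\tilde z)$ for $l<j$. If $j\ge2$, we also have $\phi(z_j)=z_j$ and $\gamma_j(z)=\psi(z_{j-1})$, so $u_j$ cancels between the two terms of index $j$. Hence $h^v=h_j^v$ on this open set, and the gradients agree there. ∎

### B.3 Flow of Information

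Set $\delta=10^{-8}$. Index the possible queries by pairs $\alpha=(i,t)$ of a node and an iteration. Let $\mathcal B_1,\dots,\mathcal B_M$ be independent collections of random variables, also independent of the seed. Suppose that $\mathcal B_j$ determines $u_j\sim\mathcal N(0,I/q)$ and a vector $v_j^\alpha$ for every $\alpha$.

For $a\ge0$, we call this family *$a$-hidden* if the following holds. For every $j$ and every fixed set $A$ of at most $a$ pairs, we can write $u_j=u'+u''$, where

- $u'$ and $u''$ are centered Gaussian vectors determined by $\mathcal B_j$, with covariances at most $\delta I/q$ and $I/q$, respectively, and
- $u''$ is independent of $(v_j^\alpha)_{\alpha\in A}$.

Define $\tau(a)=\max\{1+\lfloor a/k\rfloor,\ \lfloor\log_{D+1}\max\{a,1\}\rfloor\}$. Then $\tau=\tau(a)$ satisfies

$$
\min\{k(\tau-1),(D+1)^\tau\}\le a,\qquad\tau\ge\frac15\Big(1+\frac ak+\log_{D+1}(1+a)\Big).\tag{7}
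$$

The second inequality uses $\tau\ge1$, $\tau\ge a/k$, and $\log_{D+1}(1+a)\le\tau+2\le3\tau$.

**Lemma 7.** *Suppose that the family is $a$-hidden and that query $\alpha$ at $x$ is answered by $\nabla h^{v^\alpha}(x)$. Let $T\le(M-1)\tau(a)$. If $q$ is large enough in terms of $n,T,M$, then every $(k,D)$-method with $T$ iterations satisfies $\mathbb P(|z_M(\hat x)|<\frac18)\ge\frac34$.*

*Proof.* Condition on the seed, so that the method is deterministic. Write $\tau=\tau(a)$, and call the iterations $(j-1)\tau+1,\dots,j\tau$ *phase $j$*. There are at most $M-1$ phases. A *schedule* is a sequence $\Sigma=(V^{(t)},E^{(t)})_{t\le T}$ that obeys the limits $k$ and $D$. There are at most $2^{(n+n^2)T}$ schedules.

*Truncated runs.* For each fixed $\Sigma$, define an auxiliary run. Its announcements are forced to be $\Sigma$, and a query $\alpha$ in phase $j$ is answered by $\nabla h_j^{v^\alpha}$. Query points, messages, and the output follow the rules of the method. By Lemma 6, an answer in phase $j$ is a function of the query point, $\mathcal B_1,\dots,\mathcal B_{j-1}$, and $v_j^\alpha$. Consequently, all views at the start of phase $j$ are functions of $\mathcal B_1,\dots,\mathcal B_{j-1}$, and the output is a function of $\mathcal B_1,\dots,\mathcal B_{M-1}$.

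*What one node knows.* For $t$ in phase $j$, let $A(i,t)$ be the set of pairs $(i',t')$ such that

- $t'<t$ lies in phase $j$ and $i'\in V^{(t')}$, and
- $i$ can be reached from $i'$ by staying in place or following one edge in each of $E^{(t')},\dots,E^{(t-1)}$, in this order.

This set depends only on $\Sigma$, $i$, and $t$. For each $t'$, it contains at most $\min\{k,(D+1)^{t-t'}\}$ pairs. Summing over $1\le t-t'\le\tau-1$ and using (7) gives $|A(i,t)|\le a$.

A view changes only through the node's own answer, the fixed announcements, and messages from its in-neighbors. By induction on $t$, the view of node $i$ before its query in iteration $t$ is therefore a function of $\mathcal B_1,\dots,\mathcal B_{j-1}$ and $(v_j^\alpha)_{\alpha\in A(i,t)}$.

*Queries are nearly orthogonal to unknown directions.* Let $x$ be the point queried by $(i,t)$ in phase $j$ of the truncated run. For $l>j$, $x$ is independent of $u_l$. Given $x$, the variable $z_l(x)$ is thus centered with variance at most $10^4/q$. The same holds for $z_M$ at the output.

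For $l=j$, decompose $u_j=u'+u''$ with respect to $A(i,t)$. Then $u''$ is independent of $x$, and

$$
|z_j(x)|\le100\|u'\|+|\langle u'',\rho(x_j)\rangle|.
$$

The variable $\|u'\|^2$ has mean at most $\delta$ and variance at most $2\delta^2/q$. By Chebyshev's inequality, except with probability $\mathcal O(1/q)$, the first term is at most $200\sqrt\delta=0.02$ and the second is at most $0.1$. Their sum is then below $\frac18$.

*Union bound.* Let $\mathcal E$ be the event that, in the truncated run of every schedule, each query of each phase $j$ has $|z_l|<\frac18$ for all $l\ge j$, and the output has $|z_M|<\frac18$. We have shown that

$$
\mathbb P(\mathcal E^c)=\mathcal O\big(2^{(n+n^2)T}(nT+1)M/q\big).
$$

For large $q$ this is at most $\frac14$, uniformly in the method and the seed.

*The true run.* Fix an outcome in $\mathcal E$, and let $\Sigma$ be the schedule announced in the true run. Compare the true run with the truncated run of this $\Sigma$. If their views agree at the start of an iteration, their query points agree. By $\mathcal E$ and Lemma 6, the answers agree, and hence so do the messages. By induction the two runs coincide, and $|z_M(\hat x)|<\frac18$. ∎

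### B.4 Main Proof

Set $c_0=1/(2048C_1)$, so that $K\ge2048C_1$. Let $\lambda=16\sqrt\epsilon$. For a parameter $\beta>0$, our instances have the form

$$
F_i(x;\xi)=\frac{\lambda^2}{\beta}\,h^v\Big(\frac{\beta x}{\lambda}\Big),\qquad f(x)=\frac{\lambda^2}{\beta}\,h\Big(\frac{\beta x}{\lambda}\Big),\tag{8}
$$

where $v$ depends on the node or on the sample and averages to $u$. This scaling multiplies gradients by $\lambda$ and smoothness constants by $\beta$. By Lemma 4, Assumption 1 holds for regular $u$ if

$$
M\le\frac{K\beta}{1024L}.\tag{9}
$$

**Lemma 8.** *Suppose that, for all large $q$, an $a$-hidden family defines a random instance (8). Suppose also that, with probability at least $\frac34$, $u$ is regular and the instance satisfies Assumptions 1–4. Then $T^\star>(M-1)\tau(a)$.*

*Proof.* Take $T\le(M-1)\tau(a)$ and $q$ large, and consider any method with $T$ iterations. Apply Lemma 7 in the rescaled coordinates. With probability at least $\frac12$, the instance is valid, $u$ is regular, and $|z_M(\beta\hat x/\lambda)|<\frac18$.

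By averaging, there is a fixed valid instance with regular $u$ on which the last event has probability at least $\frac12$. For this instance, Lemma 4 gives $\mathbb E\|\nabla f(\hat x)\|^2\ge\frac12\cdot\frac{\lambda^2}{64}=2\epsilon$. ∎

**Lemma 9.** *$T^\star=\Omega\big(K(1+S/k+\log_{D+1}(1+S))\big)$.*

*Proof.* Let $\kappa=S/(1024C_1^2)$, $\beta=L/C_1$, and $M=\lfloor K/(1024C_1)\rfloor\ge2$. Then (9) holds. Draw the $u_j$ independently from $\mathcal N(0,I/q)$. A sample consists of independent vectors $\xi_1,\dots,\xi_M\sim\mathcal N(0,I/q)$, and we set $v_j=u_j+\sqrt\kappa\,\xi_j$. Let $\mathcal B_j$ consist of $u_j$ and the $j$-th blocks of all samples.

All nodes have $f_i=f$, so Assumption 4 holds. The probability that $u$ is regular tends to $1$ as $q\to\infty$. For regular $u$, Lemma 5 shows that $f$ is $L$-smooth and that the variance of a query is at most $4\lambda^2C_1^2\kappa=\sigma^2$.

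We check that the family is $\delta\kappa$-hidden. For $A=\emptyset$, take $u'=0$. For $1\le|A|\le\delta\kappa$, take

$$
u'=\frac1{|A|+\kappa}\sum_{\alpha\in A}v_j^\alpha,\qquad u''=u_j-u'.
$$

Their covariances are $\frac{|A|}{|A|+\kappa}I/q\preceq\delta I/q$ and $\frac{\kappa}{|A|+\kappa}I/q$. The vector $u''$ is uncorrelated with each $v_j^\alpha$, $\alpha\in A$. All these vectors are jointly Gaussian, so $u''$ is independent of $(v_j^\alpha)_{\alpha\in A}$.

Lemma 8 gives $T^\star>(M-1)\tau(\delta\kappa)$, and $M-1=\Omega(K)$. The claim follows from (7) and the inequality $\log(1+cy)\ge c\log(1+y)$ for $0\le c\le1$. ∎

**Lemma 10.** *$T^\star=\Omega\big(K\sqrt N/k+N/k+\log_{D+1}N\big)$.*

*Proof.* Let $G=\lfloor(N-1)/(192C_1)^2\rfloor$. If $G=0$, then $N=\mathcal O(1)$ and Lemma 9 implies the claim. Otherwise $1\le G\le n$ and $G=\Theta(N)$.

Form $G$ disjoint groups of $\lfloor n/G\rfloor$ nodes, and put $\nu=n/(G\lfloor n/G\rfloor)\in[1,2]$. Draw independent vectors $w_{g,j}\sim\mathcal N(0,I/q)$ for $g\in[G]$ and $j\in[M]$. Let $\mathcal B_j=(w_{g,j})_{g\in[G]}$, and set

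$$
u_j=\frac1{\sqrt G}\sum_{g=1}^Gw_{g,j},\qquad v_j^{(i,t)}=\begin{cases}\nu\sqrt G\,w_{g,j},&\text{if node }i\text{ is in group }g,\\0,&\text{if node }i\text{ is in no group.}\end{cases}
$$

These vectors do not depend on $t$, so the oracle is exact and Assumption 3 holds. Their average over the nodes is $u_j$.

The family is $\delta G$-hidden. Given $A$, let $u'$ be the part of the sum defining $u_j$ that comes from the at most $\delta G$ groups appearing in $A$, and let $u''$ be the rest.

With probability tending to $1$, $u$ is regular and all $\|w_{g,j}\|\le2$. On this event $\|v_j^{(i,t)}-u_j\|\le6\sqrt G$. By Lemma 5, for all $i$ and $x$,

$$
\|\nabla f_i(x)-\nabla f(x)\|^2\le(12C_1\lambda)^2G=(192C_1)^2G\epsilon\le(N-1)\epsilon\le\zeta^2.
$$

Thus Assumption 4 holds. We now make two choices of $M$ and $\beta$.

- **Short chain.** Take $M=2$ and $\beta=L/C_1$. Then (9) holds. There are no gated terms, so every $f_i$ is $L$-smooth by Lemma 5. Lemma 8 and (7) give $T^\star>\tau(\delta G)=\Omega(N/k+\log_{D+1}N)$.

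- **Long chain.** Take $\beta=L/(7C_1\sqrt G)$ and $M=\lfloor K/(7168C_1\sqrt G)\rfloor$. Suppose first that $M\ge2$. Then (9) holds, and every $f_i$ is $L$-smooth because $1+6\sqrt G\le7\sqrt G$. Lemma 8 and (7) give
$$
T^\star=\Omega\Big(\frac K{\sqrt G}\cdot\frac Gk\Big)=\Omega\Big(\frac{K\sqrt N}k\Big).
$$
If instead $M<2$, then $K=\mathcal O(\sqrt N)$. In that case $K\sqrt N/k=\mathcal O(N/k)$, which the short chain covers.

Combining the two choices proves the lemma. ∎

The bounds of Lemmas 9 and 10 add up to $\mathcal T$, which proves Theorem 3. ∎

## C Iteration Complexity of Various Methods

The table converts the published rates into the order of the number of iterations needed for accuracy $\epsilon$. We write $Z=\zeta^2/\epsilon$ and assume $n\ge2$. The symbol $\tilde{\mathcal O}$ hides logarithmic factors.

| Method | Active nodes | In-degree | Iterations |
|---|---|---|---|
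| Teleportation, ring | tuned | $\mathcal O(1)$ | $K\big(1+S/n+(S+Z)^{3/4}\big)$ |
| Teleportation, exponential graph | tuned | $\mathcal O(\log k)$ | $KS/n+\tilde{\mathcal O}\big(K(1+\sqrt{S+Z})\big)$ |
| Binary tree push-pull (You & Pu, 2024) | $n$ | $\mathcal O(1)$ | $K\big(S/n+(1+\sqrt{S/n})\log^3n\big)$, plus an initial-gradient term |
| Amelie SGD on a binary tree (Tyurin & Richtárik, 2024) | $n$ | $\mathcal O(1)$ | $K(S/n+\log n)$ |
| SCAFFOLD-M with one local step (Cheng et al., 2024) | $k$ | $k$ | $K\big(1+(S+n^{2/3})/k\big)$, plus initialization |
| **Dyadic Teleportation and lower bound** | $\le n$ | $1$ | $K\big(S/n+\log(2+S)\big)+\log N$ |
| **Dyadic Teleportation and lower bound** | $\le k$ | $D$ | $K\big(1+\log_{D+1}(1+S)+(S+\sqrt N)/k\big)+N/k+\log_{D+1}N$ |
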